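# A Short Stability Proof for Unified Performance Control of Non-Square Nonlinear Systems with Corrected Gains

Claude

*Autonomous unpublished manuscript*

**Abstract—** Zhou, Zhao, Song and Chen proposed an adaptive prescribed performance controller for non-square strict-feedback systems with actuator faults under a relaxed controllability condition. This note gives a short proof of their stability theorem, for initial errors inside the performance bounds and with some omitted terms restored in the gain functions. Each backstepping error is treated as a bounded disturbance acting on the preceding one, so a single scalar lemma replaces the recursive construction of a composite Lyapunov function. A correction of the gains cannot be avoided: with the formulas as printed, a smooth third-order plant has a solution that escapes in finite time.

**Index Terms—** Non-square nonlinear systems, prescribed performance, actuator faults, cascade analysis.

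## I. Introduction

Adaptive control of a multiple-input multiple-output system requires some condition on its unknown gain matrix $g$. A classical choice is uniform definiteness of $g+g^T$ [2], which a loss of actuator effectiveness can destroy. Later work imposes definiteness only after multiplication by an unknown auxiliary matrix, taken diagonal in [3] and symmetric in [4]. Zhou, Zhao, Song and Chen [1] extended this idea to over-actuated systems and combined it with the error transformation of [5]. Their Theorem 1 asserts that all closed-loop signals are bounded and that the tracking error obeys its prescribed bounds.

The proof in [1], the only one known to us, builds a composite Lyapunov function through four kinds of backstepping steps. Each step has its own list of Young inequalities, and cross terms are passed from one step to the next. The final decay rate involves eigenvalues of state-dependent matrices that have not yet been bounded.

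We instead start from the last error and work backwards. The ingredients are classical: nonlinear damping [6], adaptive bounding with leakage [7], the cascade view of backstepping (see [8, Sec. 2.1.2]), and the maximal-solution argument of funnel and prescribed performance control [9], [10]. The contributions are as follows.

1. We prove the theorem of [1], for every system order and with corrected gains, by applying one scalar lemma in the same way at each stage. No composite Lyapunov function and no lemma from [1] or [5] is used.
2. We show that the gains printed in [1] can fail at order three, so the theorem needs a correction. At order one they need none. At order two the printed second gain suffices if the first gain is smoothed and the rate function is the one adopted in [1].

The proof of the theorem ends in Section IV and does not depend on Section V, which concerns the printed gains.

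*Notation:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced norm. Along a fixed solution, $F\lesssim G$ means $F\le CG$ with $C$ independent of time. Differential relations hold almost everywhere.

## II. Problem Statement

The plant is
$$
\dot x_i=f_i(X_i)+g_i(X_i,t)x_{i+1}+d_i(X_i),\quad i=1,\dots,N,\qquad x_{N+1}:=u_a=\rho(t)u+\upsilon(t), \tag{1}
$$
where $x_1,\dots,x_N\in\mathbb R^n$, $X_i=(x_1,\dots,x_i)$, and $u\in\mathbb R^m$ with $m\ge n$. The effectiveness matrix $\rho$ is diagonal with entries in $(0,1]$, and the bias $\upsilon$ is bounded. The data are continuous in the state and measurable in $t$. Solutions are understood in the sense of Carathéodory.

Let $e=x_1-y^*$ be the tracking error. The goal is to keep all signals bounded while
$$
\mathcal H_j(-\underline\delta_j\varphi_j(t))<e_j(t)<\mathcal H_j(\bar\delta_j\varphi_j(t)),\qquad j=1,\dots,n. \tag{2}
$$
Here $\underline\delta_j,\bar\delta_j\in(0,1]$, and $\mathcal H_j,\varphi_j$ are defined in Section III-A.

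Let $A\in\mathbb R^{n\times m}$ be the known nonzero allocation matrix. Put $B_i=g_i$ for $i<N$ and $B_N=g_N\rho A^T/\|A\|$.

**Assumption 1.** The reference $y^*$ and its first $N$ derivatives are known and bounded, with $y^{*(N-1)}$ locally absolutely continuous. The state is measured.

**Assumption 2.** There are unknown constants $\bar g_i,\lambda_i>0$ and unknown symmetric positive definite matrices $P_i(X_{i-1},t)$, with $P_1(t)$ diagonal, such that
$$
\|g_i\|\le\bar g_i,\qquad \xi^TP_iB_i\,\xi\ge\lambda_i|\xi|^2\quad\text{for all }\xi\in\mathbb R^n. \tag{3}
$$

**Assumption 3.** Each $P_i$ is locally absolutely continuous along solutions. There are an unknown constant $\bar a$ and known continuous nonnegative core functions such that
$$
|f_i+d_i|\le\bar a\,\phi_{fi}(X_i),\qquad \|P_i\|\le\bar a\,\phi_{i1}(X_{i-1}),\qquad \|\dot P_i\|\le\bar a\,\phi_{i2}(X_i).
$$
Here $\phi_{11}=\phi_{12}=1$, and each $\phi_{fi}$ is bounded away from zero outside a compact set.

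**Remark 1.** These are the assumptions of [1], with the implicit regularity written out. As in the calculations of [1], $\dot P_i$ is the derivative along solutions, and $N$ derivatives of $y^*$ are used. We need neither the special form of $A$ nor the factorization of $g_N$. The condition on $\phi_{fi}$ covers both radially unbounded and positive constant core functions. If a form in (3) is instead uniformly negative, reverse the sign of $a_i$ below; the proof is unchanged.

## III. Main Result

### A. Performance Function

Following [1], [5], let
$$
\mathcal H_j(\varsigma)=\frac{l_j\varsigma}{\sqrt{1-\varsigma^2}},\qquad \varphi_j(t)=(\varphi_{j0}-\varphi_{jf})\beta(t)+\varphi_{jf},
$$
where $l_j>0$, $0<\varphi_{jf}<\varphi_{j0}\le1$ and $\mathcal H_j(\pm1)=\pm\infty$. The rate function $\beta:[0,\infty)\to[0,1]$ satisfies $\beta(0)=1$ and the conditions placed on $y^*$ in Assumption 1. The choice adopted in [1] is $\beta(t)=e^{-\gamma t}\cos^2t$ with $\gamma>0$.

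### B. Error Transformation

Set
$$
\eta_j=\mathcal H_j^{-1}(e_j)=\frac{e_j}{\sqrt{e_j^2+l_j^2}},\qquad \zeta_j=\frac{\eta_j}{\varphi_j},\qquad s_j=\frac{\zeta_j}{(\underline\delta_j+\zeta_j)(\bar\delta_j-\zeta_j)}.
$$
Since $\mathcal H_j$ is increasing, (2) is equivalent to $-\underline\delta_j<\zeta_j<\bar\delta_j$. On this set $\dot s=W(\dot e+V)$, where $W=\operatorname{diag}\{w_j\}$, $V=(v_1,\dots,v_n)^T$, and
$$
w_j=\frac{\underline\delta_j\bar\delta_j+\zeta_j^2}{(\underline\delta_j+\zeta_j)^2(\bar\delta_j-\zeta_j)^2}\,\frac{\eta_j'}{\varphi_j}>0,\qquad v_j=-\frac{\dot\varphi_j\eta_j}{\varphi_j\eta_j'},\qquad \eta_j'=\frac{l_j^2}{(e_j^2+l_j^2)^{3/2}}.
$$

### C. Controller Design

Let $\varepsilon_1=s$ and $W_1=W$. For $2\le i\le N$, let $\varepsilon_i=x_i-a_{i-1}$ and $W_i=I$. With $z_i=W_i\varepsilon_i$, the controller of [1] reads
$$
a_i=-(\kappa_i+\hat\theta_i\Phi_i)z_i,\qquad \dot{\hat\theta}_i=\sigma_i\Phi_i|z_i|^2-\mu_i\hat\theta_i,\qquad u=\frac{A^Ta_N}{\|A\|}, \tag{4}
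$$
where $\kappa_i,\sigma_i,\mu_i>0$ and $\hat\theta_i(0)\ge0$ are arbitrary.

The gain $\Phi_i$ is a function of $X_i$, of $\hat\theta_1,\dots,\hat\theta_{i-1}$, and of $y^*,\varphi$ and their first $i$ derivatives. It is defined wherever all $\varphi_j>0$ and $-\underline\delta_j<\zeta_j<\bar\delta_j$. For $i\ge2$ the chain rule gives
$$
\dot a_{i-1}=\sum_{k<i}D_{ik}\dot x_k+\omega_{i-1},\qquad D_{ik}=\frac{\partial a_{i-1}}{\partial x_k},
$$
where the computable vector $\omega_{i-1}$ collects the contributions of $y^*$, $\varphi$ and the estimates. Put $\omega_0=\dot y^*-V$.

**Definition 1.** The gains are *admissible* if $\Phi_1,\dots,\Phi_{N-1}$ are $C^1$, $\Phi_N$ is continuous, and for some $c_0>0$,
$$
\Phi_i\ge c_0\big(\phi_{i1}^2R_i^2+\phi_{i2}\|W_i^{-1}\|^2\big),\qquad R_i^2:=\phi_{fi}^2+|\omega_{i-1}|^2+\sum_{k<i}\|D_{ik}\|^2\big(\phi_{fk}^2+|x_{k+1}|^2\big). \tag{5}
$$

Such gains can always be chosen recursively, since a continuous function has a smooth majorant. For smooth core functions, take equality in (5) with Frobenius norms.

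**Remark 2.** In this notation the gains printed in [1] are
$$
\Phi_1=\phi_{f1}^2+(|\dot y^*|+|V|)^2+\tfrac12\|W^{-1}\|^2, \tag{6}
$$
$$
\Phi_i=\phi_{i1}^2\Big(\phi_{fi}^2+|\omega_{i-1}|^2+\|D_{i,i-1}\|^2(\phi_{f,i-1}^2+1)\Big)+\phi_{i-1,1}^2|z_{i-1}|^2+\tfrac12\phi_{i2},\quad i\ge2, \tag{7}
$$
with $\phi_{N1}^2$ added to (7) when $i=N$. Their differentiability is tacitly assumed there.

Formula (6) satisfies (5). Formula (7) omits the factor $|x_i|^2$ and all $D_{ik}$ with $k<i-1$, although both arise from the derivative $\dot a_{i-1}$ that it is meant to dominate. Restoring the full sum in $R_i^2$ gives (5) with $c_0=1/2$. This is the only correction we make.

Finally, define $\varepsilon_{N+1}:=\upsilon$. By (1) and (4), all $N$ stages then have the same form:
$$
\dot\varepsilon_i=W_i\big(B_ia_i+g_i\varepsilon_{i+1}+\Delta_i\big),\qquad \Delta_i=f_i+d_i-\omega_{i-1}-\sum_{k<i}D_{ik}(f_k+d_k+g_kx_{k+1}). \tag{8}
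$$
Assumptions 2 and 3 give $|\Delta_i|\lesssim R_i$.

## IV. Stability Analysis

The following lemma is a scalar form of the usual leakage estimate; compare [7].

**Lemma 1.** Let $0<T\le\infty$ and $c,\lambda,\sigma,\mu>0$. On $[0,T)$, let $U\ge0$ and $\hat\theta$ be locally absolutely continuous, let $p,q\ge0$, and put $Q=p+q$. If
$$
\dot U\le-p+(c-\lambda\hat\theta)q+c\sqrt Q,\qquad U\le cQ,\qquad \dot{\hat\theta}=\sigma q-\mu\hat\theta,
$$
then $U$ and $\hat\theta$ are bounded.

*Proof:* Put $\theta=(c+1)/\lambda$ and $L=U+\frac{\lambda}{2\sigma}(\hat\theta-\theta)^2$. Using $2c\sqrt Q\le Q+c^2$ and $2\hat\theta(\hat\theta-\theta)\ge(\hat\theta-\theta)^2-\theta^2$, we obtain
$$
\dot L\le-Q+c\sqrt Q-\frac{\lambda\mu}{\sigma}\hat\theta(\hat\theta-\theta)\le-\frac Q2-\mu(L-U)+C, \tag{9}
$$
with $C=c^2/2+\lambda\mu\theta^2/(2\sigma)$. Hence $\dot L\le-\min\{1/(2c),\mu\}L+C$, and $L$ is bounded. $\square$

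**Theorem 1.** Let Assumptions 1–3 hold, and apply the controller (4) with admissible gains to the plant (1). Suppose that (2) holds at $t=0$. Then a solution exists, and every maximal solution is defined on $[0,\infty)$ and satisfies (2). Moreover, the signals $x_i,\varepsilon_i,\hat\theta_i,\dot{\hat\theta}_i,\Phi_i,a_i,W,V,u,u_a$ are all bounded.

*Proof:* Carathéodory's theorem provides a solution in the relatively open set defined by (2). Fix a maximal one, on $[0,T)$. Since $\dot{\hat\theta}_i\ge-\mu_i\hat\theta_i$, we have $\hat\theta_i\ge0$.

***Step 1: If $\varepsilon_{i+1}$ is bounded, then so are $\varepsilon_i$ and $\hat\theta_i$.*** Put
$$
U=\tfrac12\varepsilon_i^TP_i\varepsilon_i,\qquad p=\lambda_i\kappa_i|z_i|^2,\qquad q=\Phi_i|z_i|^2,\qquad Q=p+q.
$$
Outside a compact set of values of $X_i$, the function $R_i\ge\phi_{fi}$ is bounded away from zero. Inside that set, $\phi_{i1}$ is bounded. Thus (5) gives $\phi_{i1}^2\lesssim1+\Phi_i$, and therefore
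$$
\phi_{i1}(1+R_i)|z_i|\lesssim\sqrt Q,\qquad \phi_{i2}|\varepsilon_i|^2\lesssim q. \tag{10}
$$

The matrices $P_i$ and $W_i$ commute, because both are diagonal for $i=1$ and $W_i=I$ otherwise. So (8) yields
$$
\dot U=z_i^TP_iB_ia_i+z_i^TP_i(g_i\varepsilon_{i+1}+\Delta_i)+\tfrac12\varepsilon_i^T\dot P_i\varepsilon_i. \tag{11}
$$
By (3) and (4), the first term is at most $-p-\lambda_i\hat\theta_iq$. By (10) and the boundedness of $\varepsilon_{i+1}$, the second is $\lesssim\sqrt Q$ and the third is $\lesssim q$.

Also $U\lesssim Q$. For $i=1$ this follows from (10), as $\phi_{11}=\phi_{12}=1$. For $i\ge2$ it follows from $z_i=\varepsilon_i$ and $\phi_{i1}\le1+\phi_{i1}^2\lesssim1+\Phi_i$. Lemma 1 now shows that $U$ and $\hat\theta_i$ are bounded.

If $\xi$ is a unit eigenvector of $P_i$ with eigenvalue $r$, then (3) gives $\lambda_i\le r\,\xi^TB_i\xi\le r\bar g_i$. Hence $|\varepsilon_i|^2\le2\bar g_iU/\lambda_i$, which proves the claim.

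Since $\varepsilon_{N+1}=\upsilon$ is bounded, taking $i=N,N-1,\dots,1$ bounds every $\varepsilon_i$ and $\hat\theta_i$ on $[0,T)$.

***Step 2: The remaining signals are bounded and $T=\infty$.*** Because $s_j$ is bounded, $\zeta_j$ stays in a compact subinterval of $(-\underline\delta_j,\bar\delta_j)\subset(-1,1)$. Hence $e_j=\mathcal H_j(\varphi_j\zeta_j)$ is bounded, and so are $x_1$, $W$ and $V$.

If $X_i$ is bounded, the arguments of the continuous functions $\Phi_i$ and $a_i$ stay in a compact subset of their domain. Then $\Phi_i$, $a_i$ and $\dot{\hat\theta}_i$ are bounded, as is $x_{i+1}=\varepsilon_{i+1}+a_i$ when $i<N$. Induction bounds all the listed signals.

If $T<\infty$, the closed-loop state has bounded derivative and thus has a limit at $T$. This limit satisfies (2) strictly, so the solution extends beyond $T$, a contradiction. Therefore $T=\infty$, and (2) holds for all $t\ge0$. $\square$

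**Remark 3.** The initial condition is necessary for (2) and is also required in [1, Lemma 1]. It holds for every initial state when $\underline\delta_j=\bar\delta_j=\varphi_{j0}=1$. Since $\underline\delta_j,\bar\delta_j\le1$, (2) implies the symmetric bound stated in [1, Theorem 1].

**Remark 4.** The term $\phi_{i-1,1}^2|z_{i-1}|^2$ in (7) serves in [1] to absorb the cross term from the previous stage. Theorem 1 allows this term but does not need it, because $\varepsilon_{i+1}$ is already bounded when stage $i$ is examined.

## V. Illustrative Examples

We now examine the printed gains (6) and (7). For $N=1$ they are admissible, so Theorem 1 applies directly.

### A. Order two (the printed second gain suffices)

**Proposition 1.** Let $N=2$ and $\beta(t)=e^{-\gamma t}\cos^2t$. Let $\Phi_1$ be $C^1$ and lie between two positive multiples of (6), and let $\Phi_2$ be given by (7). Under the other hypotheses of Theorem 1, its conclusions hold.

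*Proof:* On a maximal solution, $x_1$ is bounded: near $t=0$ by continuity, and afterwards by (2), since $\sup_{t\ge t_0}\varphi_j<1$ for $t_0>0$. Hence $V$, $W^{-1}$ and $\Phi_1$ are bounded.

Attach the stage index to $U,q,Q,L$. The estimates of (11) remain valid except for two terms, $E_1=z_1^TP_1g_1\varepsilon_2$ in $\dot U_1$ and $E_2=-\varepsilon_2^TP_2D_{21}g_1x_2$ in $\dot U_2$. Increase the constant $\theta$ in $L_2$ by $b/\lambda_2$, and put $Y=1+L_1$. The calculation (9) gives
$$
\dot Y\le-\alpha(Y+Q_1)+C+E_1,\qquad \dot L_2\le-\alpha(L_2+Q_2)-bq_2+C_b+E_2,
$$
where $\alpha>0$ and $C$ do not depend on $b$.

Put $S=YQ_1+Q_2$. As $\Phi_1$ is bounded, $|a_1|^2\lesssim(1+\hat\theta_1^2)|z_1|^2\lesssim YQ_1$, and so $|x_2|^2\lesssim S$. Then (7) gives $|E_1|\lesssim\sqrt{q_2}$ and $|E_2|\lesssim\sqrt{q_2S}$. After enlarging $C$, the function $Z=Y^2/2+L_2$ satisfies
$$
\dot Z\le-\alpha(Y^2+L_2+S)-bq_2+CY+C\sqrt{q_2}\,(Y+\sqrt S)+C_b.
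$$
For large $b$, Young's inequality gives $\dot Z\le-\alpha Z+\text{const}$. Both errors and both estimates are therefore bounded, and Step 2 applies. $\square$

### B. Order three (the printed gains can fail)

**Proposition 2.** There is a smooth fault-free plant with $N=3$, $n=1$ and $m=2$ that satisfies the assumptions of [1] and has the following property. Under (4), (6) and (7), some solution that satisfies (2) initially has $x_2\to\infty$ in finite time.

*Proof:* Take $y^*=0$, $\beta=e^{-t}\cos^2t$, $\kappa_i=\sigma_i=\mu_i=1$ and $P_i=1$. Let $A=[1,1]$, $g_3=A/\sqrt2$, $\rho=I$ and $\upsilon=0$, so that $g_3u_a=a_3$. The plant and two of its core functions are
$$
\dot x_1=x_2,\qquad \dot x_2=x_3+M,\qquad \dot x_3=g_3u_a,
$$
$$
\phi_{f2}^2=1+|X_2|^2+M^2,\qquad \phi_{f3}^2=1+|X_3|^2+\Psi.
$$
Here $M,\Psi\ge0$ are smooth functions of $(x_1,x_2)$ to be chosen. Let $\phi_{f1}$ and $\phi_{k1},\phi_{k2}$ ($k=2,3$) equal one plus the squared norm of their arguments. All the assumptions of [1] hold. The terms containing derivatives of $y^*$ drop out, and the gains are smooth.

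Formula (7) does not contain $D_{31}$. So wherever $\partial M/\partial x_2=0$, the closed loop depends on $M$ and $\Psi$ only through their values:
$$
\dot\xi=F(t,\xi,\nu),\qquad \xi=(X_3,\hat\theta_1,\hat\theta_2,\hat\theta_3),\qquad \nu=(M,\Psi)\in[0,\infty)^2,
$$
with $F$ smooth. We first treat $\nu$ as an open-loop input. Write
$$
a_2=a^0-\hat\theta_2\phi_{21}^2M^2\varepsilon_2,\qquad \Phi_3=\Phi_3^0+\phi_{31}^2\Psi,
$$
where $a^0$ is independent of $\nu$, and $\Phi_3^0$ is independent of $\Psi$ and $\hat\theta_3$.

***Step 1: Averaging.*** We use the classical chattering argument [11]. Let $\nu^\pm$ be continuous inputs on $[t_0,t_1]$, and let $\bar\xi$ solve $\dot{\bar\xi}=\frac12\sum_\pm F(t,\bar\xi,\nu^\pm)$ there. Then $\bar\xi$ is a uniform limit of solutions with the same initial state whose inputs are smooth and vanish near both endpoints.

Indeed, alternate between $\nu^+$ and $\nu^-$ on $k$ equal subintervals. Approximate the result within $1/k$ in $L^1$ by uniformly bounded inputs $\nu_k$ of the required kind. Then $\int_{t_0}^t(F(s,\bar\xi,\nu_k)-\dot{\bar\xi})\,ds\to0$ uniformly, and Gronwall's inequality applies.

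***Step 2: Raising $x_2$ quickly.*** Let $\mathcal O$ be the relatively open set of $(t,\xi)$ on which
$$
0<x_1<\mathcal H_1(\bar\delta_1\varphi_{1f}),\qquad x_2>0,\qquad \hat\theta_1,\hat\theta_2,\hat\theta_3>0,\qquad x_3<a^0.
$$
On $\mathcal O$, (2) holds, $\varepsilon_2>x_2>0$ and $a^0<0$. Given a starting point in $\mathcal O$ at time $t_0$ and $\tau\in(0,1]$, we construct an averaged motion in $\mathcal O$ that raises $x_2$ monotonically by $2$ within time $\tau$.

Let $c>0$ be the initial value of $a^0-x_3$. For a large constant $K$, impose
$$
x_3=a^0-c,\qquad M^-=0,\qquad M^+=2K-4x_3.
$$
The averaged equations for $x_1,x_2,\hat\theta_1,\hat\theta_2$ then form a closed system, with $\dot x_2=K-x_3\ge K$.

Use $x_2$ as the independent variable over an interval of length $2$. The variables $t,x_1,\hat\theta_1$ change by $O(1/K)$, and $\hat\theta_2\ge\hat\theta_2(t_0)/3$. Since $0<M^+\le4\dot x_2$ and $\dot x_2$ is affine in $\hat\theta_2$, we have $|d\hat\theta_2/dx_2|\le C_K(1+\hat\theta_2)$. So for large $K$ the motion exists over the whole interval and takes time at most $\tau$. The two values of $\varepsilon_3$ then satisfy
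$$
\varepsilon_3^-=-c<0,\qquad \varepsilon_3^+=-c+\hat\theta_2\phi_{21}^2(M^+)^2\varepsilon_2>0.
$$

It remains to satisfy the averaged equations for $x_3$ and $\hat\theta_3$. The first reads $\hat\theta_3\sum_\pm\Phi_3^\pm\varepsilon_3^\pm=2h$, where $h=-\dot x_3-(\varepsilon_3^++\varepsilon_3^-)/2$ is an already determined continuous function of time. It is solved by
$$
\Phi_3^\pm=\frac{\Lambda\pm h/\hat\theta_3}{|\varepsilon_3^\pm|}.
$$
Choose the constant $\Lambda$ so large that, whenever $\hat\theta_3\ge\hat\theta_3(t_0)/3$, these values exceed the corresponding values of $\Phi_3^0$. They then come from inputs $\Psi^\pm\ge0$. In this range the last averaged equation gives $-\hat\theta_3\le\dot{\hat\theta}_3\le\text{const}$. Since $\tau\le1$, its solution exists and stays in that range throughout. This completes the averaged motion.

By Step 1, some smooth input that vanishes near both endpoints keeps the state in $\mathcal O$ and raises $x_2$ by at least $1$ within time $\tau$. It can be chosen so that $x_2$ never falls more than $1$ below its starting value.

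***Step 3: Realizing the input.*** Start at $t=0$ and concatenate these inputs with $\tau=2^{-k}$, $k\ge1$. This gives a smooth input and a solution on $[0,T)$, with $T\le1$, along which $x_2\to\infty$.

Since $\dot x_1=x_2>0$, the coordinate $x_1$ increases to a limit $x_1^*$, and the input is a smooth function of $x_1$. Extend this function by zero for $x_1<x_1(0)$.

The curve $\Gamma=\{(x_1(t),x_2(t)):0\le t<T\}$ is closed in $\mathbb R^2$ and disjoint from $\{x_1\ge x_1^*\}$. Take a smooth cutoff with values in $[0,1]$ that equals $1$ near $\Gamma$ and is supported in $\{x_1<x_1^*\}$. Multiplying the input by this cutoff defines smooth functions $M,\Psi\ge0$ on $\mathbb R^2$, with $\partial M/\partial x_2=0$ near $\Gamma$. The constructed solution therefore solves the closed loop. $\square$

## VI. Conclusion

Once the gains dominate the full derivative of the preceding virtual controller, the stability theorem of [1] follows from one scalar estimate and a backward induction. The actuator bias plays the same role in the last stage as the next backstepping error plays in every other stage. The classes of plants, faults and performance bounds are those of [1], and the third-order example shows that the printed gains cannot be retained in general.
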